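# The Optimal Minibatch Schedule of Momentum Methods for Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch-based gradient descent with momentum (MGDM) needs a schedule that says which observations enter each step. Gao et al. (2021) found in simulations that fixed minibatches give smaller errors than shuffled or random ones. We ask whether any schedule does better. We allow all data-independent schedules with a given gradient budget, including unequal batch sizes and arbitrary weights. For every learning rate and momentum parameter in the convergence region, we find the smallest time-averaged asymptotic variance along each eigenvector of the covariate covariance. Fixed minibatches are optimal up to a sharp threshold, reached when an epoch lasts about half an oscillation of the algorithm. Beyond it, the optimal schedule discards data and cycles through the rest. This can beat an unlimited supply of fresh data by an arbitrarily large factor. With $d$ oscillation frequencies, one schedule comes within a factor $3^d$ of all the directional optima, and a factor of order $2^d$ can be unavoidable.

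**KEYWORDS:** Momentum Method, Fixed Minibatch, Optimal Schedule, Statistical Efficiency

## 1. INTRODUCTION

A dataset that does not fit in memory is read one minibatch at a time. The analyst must therefore choose a schedule of minibatches, in addition to a learning rate and a momentum parameter (Polyak, 1964). With a constant learning rate, the iterates keep fluctuating, and the schedule affects their variance at leading order.

Gao et al. (2021) studied MGDM for linear regression with $M$ minibatches of growing size $n$. For fixed minibatches (FMGDM), they found the convergence region and expanded the variance of the limiting estimator for small learning rates. In their experiments, FMGDM was more accurate than its shuffled and random counterparts. The closest theoretical result is that of Domingo-Enrich (2022). Under an additive-noise approximation, he computed the stationary variances of these three schemes, with momentum, and obtained the same ranking for small learning rates.

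Other schedules have also been studied. Examples are reversal of alternate epochs (Rajput et al., 2022; Shaw and Whalley, 2025), block reshuffling (Nguyen et al., 2026), and repetition of recent data (Choi et al., 2019). De Sa et al. (2026) derived exact constants for several shuffling methods on isotropic Gaussian data. Hu et al. (2022) ordered general sampling sequences by their long-run variance, which vanishes for every scheme that uses each observation once per epoch. Lu et al. (2022) chose the order from the observed gradients, which falls outside the class considered here. To our knowledge, the best data-independent schedule has not been identified.

This leaves three questions. Are fixed minibatches the best of all such schedules, or only the best of three? If they can be beaten, what is optimal? Can one schedule be nearly optimal in every direction?

Our answers rest on an inequality that bounds the precision of any schedule by an average of precisions of FMGDM estimators. The average runs over the waiting times between successive uses of an observation. It yields the exact optimum in each eigendirection, and the exact range of learning rates on which FMGDM is optimal in all directions at once. Outside that range, we show that the worst-case cost of serving all directions is exponential in the number of frequencies.

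The underlying extremal problem has classical relatives. With equal weights, no momentum and a small learning rate, it is a lattice gas with a convex interaction. Equal spacing is then optimal by Hubbard (1978) and Pokrovsky and Uimin (1978). Momentum produces interactions that oscillate and change sign. The problem is also a discrete analogue of optimal periodic quadrature. That theory covers differential operators with real spectrum (Chahkiev, 1985), while equidistant nodes can fail for complex spectrum (Oskolkov, 1979). The oscillating regime of MGDM is the complex case.

Section 2 states the results, Section 3 evaluates them on the design of Gao et al. (2021), and Section 4 discusses their scope. The appendices contain the proofs.

## 2. MOMENTUM GRADIENT DESCENT WITH A GENERAL SCHEDULE

### *2.1. Minibatch Schedules*

Consider the model
$$Y_i=X_i^\top\theta_0+\varepsilon_i,\qquad 1\le i\le N=Mn,$$
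where $M\ge2$ and the dimension $p$ are fixed. The $X_i$ are i.i.d. and sub-Gaussian. The matrix $\Sigma_{xx}=E(X_iX_i^\top)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $e_1,\dots,e_p$. The errors are i.i.d., independent of the covariates, with mean $0$ and variance $\sigma^2$. We work throughout in the convergence region
$$0\le\gamma<1,\qquad 0<\alpha<2(1+\gamma)/\lambda_1 .$$

A *schedule* of length $T$ is a real array $W=(w_{it})$, with $1\le i\le N$ and $1\le t\le T$, such that
$$\sum_iw_{it}=1,\qquad \#\{(i,t):w_{it}\ne0\}\le nT,\qquad \sum_iw_{it}^4\le C_0n^{-3}.\tag{2.1}$$
The first and third conditions hold for every $t$, and $C_0\ge1$ is any fixed constant. The second allows $n$ gradient evaluations per step on average. The third is a regularity condition used only in Theorem 1. From a deterministic start $\hat\theta^{(0)}=\hat\theta^{(-1)}$, the algorithm computes
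$$\hat\theta^{(t)}=\hat\theta^{(t-1)}+\gamma\big(\hat\theta^{(t-1)}-\hat\theta^{(t-2)}\big)-\alpha\sum_iw_{it}X_i\big(X_i^\top\hat\theta^{(t-1)}-Y_i\big).$$
Our bounds are uniform in $W$. By conditioning, they also cover random schedules that are independent of the data.

Let $F_\ell$ be the schedule that cycles through $\ell$ disjoint minibatches of size $n$, with weights $1/n$. Thus $F_M$ is FMGDM, and $F_\ell$ with $\ell<M$ ignores part of the sample. When a periodic schedule is used, we take $T$ to be a multiple of its period.

### *2.2. The Effective Number of Minibatches*

We judge a schedule by the covariance of its iterates, averaged over time. For $0<h<2(1+\gamma)$, define an operator on sequences by
$$(Ly)_t=h^{-1}\{y_t-(1+\gamma-h)y_{t-1}+\gamma y_{t-2}\}.$$
Let $\psi$ solve $L\psi=\delta$ with $\psi_t=0$ for $t<0$, where $\delta$ is the unit impulse at $0$. Both roots of $z^2-(1+\gamma-h)z+\gamma$ lie in the open unit disc. Hence $\psi$ decays geometrically, and $\sum_t\psi_t=1$.

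Extend each row $w_i$ of $W$ with period $T$, and define $J_h(W)$ by
$$\frac1{J_h(W)}=\frac nT\sum_{i=1}^N\sum_{t=1}^T(\psi*w_i)_t^2.\tag{2.2}$$

**Theorem 1 (Limiting Covariance).** *Let $n,T\to\infty$ with $\log T=o(\sqrt n)$. Then, for any sequence of schedules,*
$$\frac n{\sigma^2T}\sum_{t=1}^T\operatorname{cov}\big(\hat\theta^{(t)}\mid X_1,\dots,X_N\big)=V(W)+o_p(1),\qquad V(W)=\sum_{j=1}^p\frac{e_je_j^\top}{\lambda_jJ_{\alpha\lambda_j}(W)}.$$
*With probability tending to one, the conditional bias is at most $C\rho^t$ for all $t\le T$, where $C$ and $\rho<1$ are constants.*

Appendix A.1 proves Theorem 1. Along $e_j$, the algorithm is as precise as ordinary least squares (OLS) on $J_{\alpha\lambda_j}(W)$ minibatches. We therefore call $J_h(W)$ the *effective number of minibatches*, and we seek to maximize it.

Write $J_h(\ell)$ for $J_h(F_\ell)$. By (2.2) and Parseval's identity,
$$\frac1{J_h(\ell)}=\sum_{t=0}^{\ell-1}\Big(\sum_{r\ge0}\psi_{t+r\ell}\Big)^2=\frac1\ell\sum_{z^\ell=1}\frac{h^2}{|z^2-(1+\gamma-h)z+\gamma|^2}.\tag{2.3}$$
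This defines $J_h(\ell)$ for every $\ell\ge1$. Apart from the term $z=1$, the last sum appears in Domingo-Enrich (2022, eq. (16)). That term shows that $J_h(1)=1$ and $J_h(\ell)\le\ell$. We set $J_h(0)=0$. The limit $J_h(\infty)=1/\sum_t\psi_t^2$ corresponds to fresh data at every step.

### *2.3. A Bound in Terms of Waiting Times*

Call $(i,t)$ a *use* if $w_{it}\neq0$. Its *gap* $\ell_{it}\in\{1,\dots,T\}$ is the time until observation $i$ is next used, counted cyclically.

**Theorem 2 (Gap Inequality).** *Every schedule satisfies*
$$J_h(W)\le\frac1{nT}\sum_{(i,t):\,w_{it}\ne0}J_h(\ell_{it}).$$

The proof is in Appendix A.2. In (2.2), all uses of an observation interact, with either sign. The bound nevertheless involves only consecutive uses, and it does not involve the weights. It is an equality for every $F_\ell$. It remains to understand the function $\ell\mapsto J_h(\ell)$.

Let $M^*(h)$ be its smallest maximizer, with $M^*(h)=\infty$ if there is none. Put
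$$\bar J_h(\ell)=J_h\big(\min\{\ell,M^*(h)\}\big).$$

**Theorem 3 (Best Cycle Length).**

*(a) If $h\le(1-\sqrt\gamma)^2$ and $h<1$, then $M^*(h)=\infty$.*

*(b) If $(1-\sqrt\gamma)^2<h<1+\gamma$, define $\omega\in(0,\pi/2)$ by $2\sqrt\gamma\cos\omega=1+\gamma-h$. Then $M^*(h)$ is $\lfloor\pi/\omega\rfloor$ or $\lceil\pi/\omega\rceil$, and $J_h(M^*(h))>J_h(\infty)$.*

*(c) If $h\ge1+\gamma$, then $M^*(h)=1$.*

*In every case, $\bar J_h$ is nondecreasing and concave on $\{0,1,2,\dots\}$, and $\bar J_h\ge J_h$. Its second difference is strictly negative at each $\ell$ with $2\le\ell\le M^*(h)$.*

Appendix A.3 gives the proof. In case (b), the impulse response $\psi$ oscillates with frequency $\omega$. The best cycle thus lasts half an oscillation, up to rounding, whatever the damping.

### *2.4. The Optimal Schedule*

We can now answer the first two questions.

**Theorem 4 (Optimal Schedule).**

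*(a) Every schedule satisfies $J_h(W)\le\bar J_h(M)$. Equality holds for $F_\ell$ with $\ell=\min\{M,M^*(h)\}$.*

*(b) There is a number $h_M=h_M(\gamma)$ such that $F_M$ attains this bound if and only if $h\le h_M$. It satisfies*
$$1+\gamma-2\sqrt\gamma\cos\frac\pi M\ \le\ h_M\ \le\ 1+\gamma-2\sqrt\gamma\cos\frac\pi{M-1}.$$
*Hence $V(W)-V(F_M)$ is positive semidefinite for all schedules $W$ if and only if $\alpha\lambda_1\le h_M$.*

*(c) If $M\le M^*(h)$, then $c=\bar J_h(M)-\{\bar J_h(M-1)+\bar J_h(M+1)\}/2$ is positive, and*
$$J_h(W)\le J_h(M)-\frac c{nT}\sum_{(i,t):\,w_{it}\ne0}|\ell_{it}-M|.$$

Appendix A.4 proves the theorem and identifies $h_M$ as the root of an explicit polynomial.

Below the threshold, no reordering, reweighting or variation of batch sizes improves on FMGDM. By (c), a nearly optimal schedule must have almost all its gaps equal to $M$. Reshuffling, random sampling and epoch reversal are therefore strictly suboptimal. The limiting covariance of FMGDM is the same at every step, so it also minimizes the largest variance over time.

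Above the threshold, the optimal schedule for $e_1$ uses only $nM^*(\alpha\lambda_1)$ observations. No schedule can gain anything in that direction from the others, however many there are. If $\omega=\pi/m$ for an integer $m\ge3$, then $M^*(h)=m$, and formula (B.3) gives
$$\frac{J_h(m)}{J_h(\infty)}=\frac{1+\gamma^{m/2}}{1-\gamma^{m/2}}.$$
This advantage over fresh data is unbounded as $\gamma\to1$. The noise in a minibatch starts an oscillation, and the same noise cancels much of it half a period later. Independent noise cannot do this.

### *2.5. Several Oscillating Directions*

Above the threshold, different eigenvalues can call for different cycle lengths. The next theorem measures this conflict.

**Theorem 5 (Simultaneous Efficiency).**

*(a) Put $Q=3^d$, and let $Q$ divide $n$. Suppose that at most $d$ distinct eigenvalues $\lambda$ satisfy $M^*(\alpha\lambda)<QM$. Then there is a schedule of period $QM$, with weights in $[0,Q/n]$, such that*
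$$J_h(W)\ge\bar J_h(QM)/Q\ge3^{-d}\bar J_h(M)\qquad\text{for all }h\in\{\alpha\lambda_1,\dots,\alpha\lambda_p\}.$$

*(b) There is an absolute constant $C$ with the following property. For each $d\ge2$, there exist $M,\alpha,\gamma$ and $\Sigma_{xx}\in\mathbb R^{d\times d}$ such that*
$$\min_j\frac{J_{\alpha\lambda_j}(W)}{\bar J_{\alpha\lambda_j}(M)}\le C2^{-d}$$
*for every schedule whose length is a sufficiently large multiple of $M$.*

See Appendix A.5 for the proof. The hypothesis in (a) always holds when $\Sigma_{xx}$ has $d$ distinct eigenvalues. Weak directions lose almost nothing, since $\bar J_h(QM)/Q\to M$ as $h\to0$. The construction repeats each group of observations with delays and weights that cancel the oscillations. This device is input shaping from control engineering (Smith, 1957; Singer and Seering, 1990). Part (b) shows that its exponential cost cannot be avoided in general.

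## 3. NUMERICAL STUDIES

We evaluate the formulas on a design from Section 3.3 of Gao et al. (2021); no simulation is involved. Here $M=10$, $\gamma=0.9$ and $\alpha=0.01$. The eigenvalue $51$ is simple, and the eigenvalue $1$ has multiplicity $49$. Theorem 3 and (2.3) give $M^*(0.51)=4$ and $M^*(0.01)\ge35$.

Put $r_s=\sum_t\psi_t\psi_{t+s}$. For the two randomized schedules, $1/J_h$ tends to $r_0+2\sum_{s\ge1}r_so_s$. The mean overlap $o_s$ is $1/M$ for random minibatches and $\min(s,M)/M^2$ for shuffled ones. The last column is the excess prediction risk $\operatorname{tr}\{\Sigma_{xx}V(W)\}$, in units of $\sigma^2/n$.

| Schedule | $J_{0.01}$ | $J_{0.51}$ | Prediction risk |
|---|---|---|---|
| Random | 6.89 | 0.36 | 9.86 |
| Shuffled | 9.66 | 0.35 | 7.94 |
| Fixed, $F_{10}$ | 9.98 | 0.44 | 7.18 |
| Fixed, $F_4$ | 4.00 | 3.10 | 12.57 |
| Two passes over minibatches 1–5, then two over 6–10 | 9.87 | 1.48 | 5.64 |
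| Bound from Theorem 4 | 9.98 | 3.10 | 5.23 |

FMGDM is optimal in 49 of the 50 directions. Its estimation error $\operatorname{tr}V(F_{10})$ is within 1% of the lower bound over all schedules, which agrees with the reported experiments. In the leading direction, however, discarding six of the ten minibatches divides the variance by seven. The two-pass order obtains much of this gain while using all the data, and it lowers the prediction risk of FMGDM by 21%.

## 4. CONCLUDING REMARKS

We have found the optimal data-independent schedule in each eigendirection, throughout the convergence region. It is always a fixed cycle, but it need not contain all the data.

The results concern unaveraged iterates whose stopping time is not built into the schedule. A planned stopping time is a different problem. For example, let $\gamma=0$, $\Sigma_{xx}=\lambda I_p$ and $h=\alpha\lambda\le1/M$. Working backwards from the last step, assign $\psi_s=h(1-h)^s$ to the minibatch with the least total weight so far. The unassigned mass is $(1-h)^s\ge M\psi_s$, so no total exceeds $1/M$ and all totals tend to $1/M$. By (A.1), the last iterate then has the OLS variance. Theorem 4 shows that this gain cannot be sustained over time.

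Several problems remain open. Above the threshold, we have not determined the exact minimizer of a risk that combines several eigendirections. The correct exponential base in Theorem 5 lies between $2$ and $3$. Finally, Theorem 1 does not cover dimensions comparable to $n$.

## APPENDIX A

We drop the subscript $h$ when it is fixed. For periodic sequences, norms and inner products are taken over one period. On such sequences, $L$ is an invertible circulant matrix and $L^{-1}w=\psi*w$.

### *Appendix A.1 Proof of Theorem 1*

Define
$$\hat\Sigma_t=\sum_iw_{it}X_iX_i^\top,\qquad \hat\Gamma_{st}=n\sum_iw_{is}w_{it}X_iX_i^\top,\qquad o_{st}=n\sum_iw_{is}w_{it}.$$
By (2.1) and the Cauchy–Schwarz inequality, the $o_{st}$ are bounded. Likewise, the vectors $(w_{it})_i$ and $(nw_{is}w_{it})_i$ have Euclidean norm $O(n^{-1/2})$.

Let $\eta$ be the largest of the norms $\|\hat\Sigma_t-\Sigma_{xx}\|$ and $\|\hat\Gamma_{st}-o_{st}\Sigma_{xx}\|$. Apply Bernstein's inequality for sub-exponential variables (Vershynin, 2018, Theorem 2.8.2) to each entry. For fixed $x>0$ and large $n$, a union bound gives $P(\eta>x)\le CT^2e^{-cx\sqrt n}\to0$.

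Let $D_t=[(1+\gamma)I_p-\alpha\hat\Sigma_t,\,-\gamma I_p;\ I_p,\,0]$, and let $D$ be the same matrix with $\Sigma_{xx}$ in place of $\hat\Sigma_t$. The spectral radius of $D$ is less than one. Hence, in a suitable operator norm, $D$ and all the $D_t$ have norm at most some $\rho<1$ once $\eta$ is small. This proves the bias bound.

Let $\hat\Psi_{t,s}$ and $\Psi_s$ be the upper left blocks of $D_t\cdots D_{t-s+1}$ and $D^s$. Both are $O(\rho^s)$, and telescoping shows that they differ by $O(s\rho^s\eta)$. The centered iterate is
$$\alpha\sum_{s=0}^{t-1}\hat\Psi_{t,s}\sum_iw_{i,t-s}X_i\varepsilon_i .$$
Also $\alpha\Psi_se_j=\lambda_j^{-1}\psi^{(j)}_se_j$, where $\psi^{(j)}$ corresponds to $h=\alpha\lambda_j$. Therefore
$$\begin{aligned}\frac n{\sigma^2}\operatorname{cov}(\hat\theta^{(t)}\mid X)&=\alpha^2\sum_{s,s'<t}\hat\Psi_{t,s}\hat\Gamma_{t-s,t-s'}\hat\Psi_{t,s'}^\top\\&=\sum_j\frac{e_je_j^\top}{\lambda_j}\,n\sum_i(\psi^{(j)}*w_i)_t^2+O(\eta+\rho^t).\end{aligned}\tag{A.1}$$
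Averaging over $t$ gives the result. ∎

### *Appendix A.2 Proof of Theorem 2*

For any $T$-periodic sequences $u_i$, we have $\langle w_i,u_i\rangle=\langle L^{-1}w_i,L^\top u_i\rangle$. The Cauchy–Schwarz inequality and (2.2) give
$$\Big(\sum_i\langle w_i,u_i\rangle\Big)^2\le\frac T{nJ(W)}\sum_i\|L^\top u_i\|^2.\tag{A.2}$$
Take $u_i=0$ if observation $i$ is never used. Otherwise, take the sequence from Lemma 1 that equals $1$ at all its uses. Then $\sum_i\langle w_i,u_i\rangle=\sum_{i,t}w_{it}=T$ and $\sum_i\|L^\top u_i\|^2\le\sum J(\ell_{it})$. Substituting in (A.2) proves the theorem. ∎

### *Appendix A.3 Proof of Theorem 3*

When $\gamma>0$, we use the notation of Lemma 2. In particular, $J(\ell+1)-J(\ell)$ has the sign of $G_\ell$.

**Proof of (a).** If $\gamma=0$, then (2.3) gives
$$J(\ell)=\frac{2-h}h\tanh\Big(\frac\ell2\log\frac1{1-h}\Big),$$
which is strictly increasing and strictly concave. If $\gamma>0$, then $k\ge1$. Thus $B_\ell\ge b_\ell\ge\ell$, and $G_\ell>0$ for all $\ell\ge1$.

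**Proof of (b).** Here $k=\cos\omega$ and $b_\ell=\sin(\ell\omega)/\sin\omega$.

STEP 1. We first maximize over $\ell\le2\pi/\omega$. We have $G_1=4Kk>0$. If $\ell\ge2$ and $(\ell+1)\omega\le\pi$, then $b_\ell\ge1$, $b_{\ell+1}\ge0$ and $B_\ell>1$, so $G_\ell>0$. If $\pi\le\ell\omega$ and $(\ell+1)\omega\le2\pi$, then $b_\ell,b_{\ell+1}\le0$, so $G_\ell<0$.

Thus $J$ increases strictly up to $\lfloor\pi/\omega\rfloor$, and decreases strictly from $\lceil\pi/\omega\rceil$ to $\lfloor2\pi/\omega\rfloor$. Its smallest maximizer $m$ on this range is $\lfloor\pi/\omega\rfloor$ or $\lceil\pi/\omega\rceil$.

STEP 2. We show that $J(\ell)<J(m)$ for $\ell>2\pi/\omega$. Put $c=J(m)/J(\infty)$. By (B.3), the inequality $J(\ell)\le J(m)$ is equivalent to
$$f(\ell):=\cosh g\ell-c\sinh g\ell\ \le\ \cos\omega\ell+c\tau\sin\omega\ell=R\cos(\omega\ell-\phi),\tag{A.3}$$
and likewise with strict inequalities. Here $R>0$ and $0<\phi<\pi/2$, because $\tau>0$.

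Let $\ell_0$ be an integer nearest to $(\pi+\phi)/\omega$. Then $\omega\ell_0<5\pi/4+\phi<2\pi$, so (A.3) holds at $\ell_0$. Hence
$$f(\ell_0)\le-R\cos(\omega/2)<-R/\sqrt2.$$
This forces $c>1$, so $f(x)$ is a negative multiple of $\sinh\{g(x-x_0)\}$ for some $0<x_0<\ell_0$. By convexity of $\sinh$ on $[0,\infty)$, we get $f(\ell)\le(\ell/\ell_0)f(\ell_0)<0$ for $\ell\ge\ell_0$.

If $2\pi<\omega\ell\le5\pi/2+\phi$, the right side of (A.3) is nonnegative. If $\omega\ell>5\pi/2+\phi$, then
$$\frac\ell{\ell_0}\ge\frac{5\pi/2+\phi}{5\pi/4+\phi}\ge\frac{12}7>\sqrt2,$$
so $f(\ell)<-R$. In both cases (A.3) is strict. Thus $M^*=m$, and $c>1$ gives $J(M^*)>J(\infty)$.

**Proof of (c).** Let $\ell\ge2$. Over the $\ell$-th roots of unity, $s=|1-z|^2$ lies in $[0,4]$ and has mean $2$. By (B.1) and $s^2\le4s$, the denominators in (2.3) have mean at most
$$h^2+2(\beta+4\gamma)=h^2+2(1+\gamma)(1+\gamma-h)\le h^2.$$
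Jensen's inequality gives $J(\ell)\le1=J(1)$. The inequality is strict if $h>1+\gamma$. It is also strict if $\gamma>0$ and $\ell\ge3$, because some root then has $0<s<4$.

**Concavity.** In each case, $J$ increases strictly up to $M^*$ and never exceeds its value there. Strict concavity at $2\le\ell<M^*$ follows from Lemma 2(c), or from the explicit formula if $\gamma=0$. At $\ell=M^*$, the increments of $\bar J$ pass from a positive number to zero. At $\ell=1$, concavity follows from $\bar J(2)\le2$. ∎

### *Appendix A.4 Proof of Theorem 4*

**Proof of (a) and (c).** Put $s=\{\bar J(M+1)-\bar J(M-1)\}/2\ge0$, and define $c\ge0$ as in (c). By Theorem 3,
$$J(\ell)\le\bar J(\ell)\le\bar J(M)+s(\ell-M)-c|\ell-M|\qquad(\ell\ge0).$$
Append zeros to the list of gaps until it has $nT$ entries. The gaps of each used observation sum to $T$, so the list has mean at most $NT/(nT)=M$. Average the last display over the list and apply Theorem 2. This gives both inequalities. Theorem 3 also shows that $c>0$ when $M\le M^*$. Equality for the stated $F_\ell$ holds by definition.

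**Proof of (b).** The schedule $F_M$ attains the bound exactly when $J(M)=\max_{\ell\le M}J(\ell)$.

If $\gamma=0$ or $M=2$, take $h_M=1+\gamma$. By Appendix A.3, $J$ increases up to $M$ when $h<h_M$, and $J(M)<J(1)$ when $h>h_M$. At $h=h_M$, formula (2.3) gives $J(M)=1$.

Now let $\gamma>0$ and $M\ge3$, and regard $G_{M-1}$ as a polynomial in $k$. On $k\ge\cos\{\pi/(M-1)\}\ge0$, the polynomials $a_{M-1}$ and $b_{M-1}$ increase, and $b_{M-1}\ge0$. So $b_M=a_{M-1}+kb_{M-1}$ increases, and therefore $G_{M-1}$ does too. It is negative at the left endpoint and positive at $k=\cos(\pi/M)$. Let $k_M$ be its unique zero between these points, and put
$$h_M=1+\gamma-2\sqrt\gamma\,k_M.$$
There are three cases.

1. If $k\ge k_M$, then $G_{M-1}\ge0$, and $G_1,\dots,G_{M-2}>0$ by Appendix A.3. So $F_M$ attains the bound.
2. If $\cos\{\pi/(M-1)\}\le k<k_M$, then $J(M)<J(M-1)$.
3. If $k<\cos\{\pi/(M-1)\}$, then either $k\le0$ or $M>\lceil\pi/\omega\rceil$. The strict inequalities in Appendix A.3 give $J(M)<J(M^*)$, with $M^*<M$.

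The matrix statement follows because every $V(W)$ is diagonal in the basis $e_1,\dots,e_p$. ∎

### *Appendix A.5 Proof of Theorem 5*

**Proof of (a).** For a summable sequence $x$, write $\|x\|_{(\ell)}^2=\sum_{t=0}^{\ell-1}(\sum_rx_{t+r\ell})^2$. Convolution with a probability vector does not increase this quantity, and $\|\psi\|^2_{(\ell)}=1/J(\ell)$.

Fix $h=\alpha\lambda_j$ with $M^*(h)<QM$, and let $q$ be the first positive index with $\psi_q\le0$. In case (b) of Theorem 3,
$$\psi_t=h\gamma^{t/2}\sin\{(t+1)\omega\}/\sin\omega,$$
so $q=\lceil\pi/\omega\rceil-1$. In case (c), $q=1$. Either way, $q\le M^*(h)$.

Let $y$ be the restriction of $\psi$ to $\{0,\dots,q-1\}$, normalized to have sum one. Put $\nu_h=Ly$. This sequence is supported on $\{0,q,q+1\}$, with entries proportional to $h$, $-\psi_q$ and $\gamma\psi_{q-1}$. Since $L$ preserves sums, $\nu_h$ is a probability vector. Moreover, $\nu_h*\psi=y$.

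Let $\nu$ be the convolution of these vectors over the distinct values of $h$. It has at most $Q$ nonzero entries. Split the sample into $QM$ groups of size $n/Q$, and for $i$ in group $m$ set
$$w_{it}=\frac Qn\sum_r\nu_{t-m+rQM}.$$
The weights at each step sum to one, and at most $n$ of them are nonzero. So (2.1) holds with $C_0=Q^3$. By (2.2), $1/J_h(W)=Q\|\nu*\psi\|^2_{(QM)}$.

If $M^*(h)\ge QM$, then $\|\nu*\psi\|^2_{(QM)}\le\|\psi\|^2_{(QM)}=1/\bar J_h(QM)$. Otherwise $q\le M^*<QM$, and
$$\|\nu*\psi\|^2_{(QM)}\le\|y\|^2_{(QM)}=\|y\|^2_{(M^*)}\le\|\psi\|^2_{(M^*)}=1/\bar J_h(QM).$$
This proves (a).

**Proof of (b).** Below, $C$ denotes absolute constants, and $\Lambda\ge2^d$ is a large integer depending only on $d$.

STEP 1. We choose the parameters. Put
$$m_j=3\Lambda^{3(j-1)},\qquad\omega_j=\pi/m_j,\qquad h_j=1+\gamma-2\sqrt\gamma\cos\omega_j.$$
Take $\alpha=1$, $\Sigma_{xx}=\operatorname{diag}(h_1,\dots,h_d)$ and $M=m_d$. By Theorem 3, $\bar J_{h_j}(M)=J_{h_j}(m_j)$. Let $L_j$ be the operator $L$ at $h_j$.

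Let $\chi(x)=\cos^2(\pi x/2)$ for $|x|\le1$, and $\chi(x)=0$ otherwise. Its derivative is Lipschitz, and its integer translates sum to one. Define
$$\varphi_j(t)=\chi\{t/(\Lambda m_j)\}\cos\omega_jt,\qquad \varphi(t)=\chi(t/m_d).$$
We claim that, for $\gamma<1$ close enough to $1$,
$$J_{h_j}(m_j)\ge m_j/3,\quad\|L_j^\top\varphi_j\|^2\le Cm_j/\Lambda,\quad\|L_d^\top\varphi\|^2\le Cm_d,\quad\|L_1\|\le C.\tag{A.4}$$
By continuity, it suffices to check the limits as $\gamma\to1$. There $h_j=4\sin^2(\omega_j/2)\ge4/m_j^2$, which gives the last bound. Lemma 2(a) gives $J_{h_j}(m_j)\to2\cot^2(\omega_j/2)/m_j\ge m_j/2$. With $\chi_t=\chi\{t/(\Lambda m_j)\}$, we have
$$\begin{aligned}&\varphi_j(t+1)-2\cos\omega_j\,\varphi_j(t)+\varphi_j(t-1)\\&\quad=(\chi_{t+1}-2\chi_t+\chi_{t-1})\cos\omega_j\cos\omega_jt-(\chi_{t+1}-\chi_{t-1})\sin\omega_j\sin\omega_jt.\end{aligned}$$
The right side is $O(\Lambda^{-1}m_j^{-2})$. So $L_j^\top\varphi_j$ has $O(\Lambda m_j)$ nonzero entries, each $O(1/\Lambda)$. Similarly, $L_d^\top\varphi$ has $O(m_d)$ nonzero entries, each $O(1)$. This proves (A.4), and we fix such a $\gamma$.

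Let $T>3\Lambda M$ be a multiple of $M$, and let $\rho$ be the minimum in (b). We may assume that $\rho\ge2^{-d}$. By (A.2), for every $j$,
$$\Big(\sum_i\langle w_i,u_i\rangle\Big)^2\le\frac{3T}{n\rho m_j}\sum_i\|L_j^\top u_i\|^2.\tag{A.5}$$
Taking $j=1$ and $u_i=\operatorname{sign}(w_i)$ gives $\sum_{i,t}|w_{it}|\le CT/\sqrt\rho$.

STEP 2. We show that small clusters of uses carry little weight. For each observation, proceed through the levels $j=1,\dots,d-1$. At level $j$, link two remaining uses if their cyclic distance is at most $3\Lambda m_j$. Call the connected components level-$j$ clusters, and remove those with fewer than $2^j$ uses. Level-0 clusters are single uses.

Each retained level-$(j-1)$ cluster has at least $2^{j-1}$ uses. So a cluster removed at level $j$ is a single level-$(j-1)$ cluster. Its diameter is zero if $j=1$, and is at most $3\cdot2^j\Lambda m_{j-1}\le3m_j/\Lambda$ otherwise.

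Let $\mu_c$ be the total weight of a removed cluster $c$, and choose a time $t_c$ in it. Put $x_j=T^{-1}\sum|\mu_c|$, summing over all observations and all clusters removed at level $j$. For observation $i$, take
$$u_i=\sum_c\operatorname{sign}(\mu_c)\,\varphi_j(\cdot-t_c),$$
where $c$ runs over its clusters removed at level $j$.

The summands have disjoint supports, and so do their images under $L_j^\top$. The sequence $u_i$ is bounded by $1$ and vanishes at the uses retained after level $j$. Its increments are $O(1/m_j)$, so it varies by $O(1/\Lambda)$ on every cluster removed so far. Hence
$$\frac1T\sum_i\langle w_i,u_i\rangle\ge x_j-\sum_{r<j}x_r-\frac C{\Lambda\sqrt\rho}.$$
There are at most $nT$ clusters, so (A.4) and (A.5) bound the left side by $C(\rho\Lambda)^{-1/2}$. Induction on $j$ now gives
$$\sum_{j<d}x_j\le C2^d(\rho\Lambda)^{-1/2}.\tag{A.6}$$

STEP 3. We test the uses that are never removed against $h_d$. Let $u_i$ be the sum of those translates $\varphi(\cdot-rm_d)$ that are nonzero at some such use of observation $i$. Then $u_i=1$ at these uses, $0\le u_i\le1$, and its increments are $O(1/m_d)$. Since $\rho\ge2^{-d}$, (A.6) shows that for large $\Lambda$,
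$$\frac1T\sum_i\langle w_i,u_i\rangle\ge1-\sum_{j<d}x_j-\frac C{\Lambda\sqrt\rho}\ge\frac12.$$

A retained level-$(d-1)$ cluster with $q\ge2^{d-1}$ uses lies in an arc of length at most $3q\Lambda m_{d-1}\le3q2^{-d}m_d$. It therefore needs at most $3+3q2^{-d}\le9q2^{-d}$ translates. The images of the translates under $L_d^\top$ have bounded overlap, so
$$\sum_i\|L_d^\top u_i\|^2\le Cm_d\,nT2^{-d}.$$
Now (A.5) gives $1/4\le C2^{-d}/\rho$, as required. ∎

## APPENDIX B

Put $\beta=(1-\gamma)^2-h(1+\gamma)$. For $|z|=1$ and $s=|1-z|^2$, direct expansion gives
$$|z^2-(1+\gamma-h)z+\gamma|^2=h^2+\beta s+\gamma s^2.\tag{B.1}$$

**Lemma 1.** *Let $t_1,\dots,t_q$ be distinct points of $\mathbb Z/T\mathbb Z$ in cyclic order, with gaps $\ell_1,\dots,\ell_q$. There is a $T$-periodic sequence $u$ with $u_{t_j}=1$ for all $j$ and $\|L^\top u\|^2\le\sum_jJ(\ell_j)$.*

*Proof.* By (B.1) and Parseval's identity, every periodic sequence satisfies
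$$h^2\|L^\top u\|^2=\sum_t\big\{h^2u_t^2+\beta(u_{t+1}-u_t)^2+\gamma(u_{t+1}-2u_t+u_{t-1})^2\big\}.\tag{B.2}$$
On $\mathbb Z/\ell\mathbb Z$, put $u^{(\ell)}=J(\ell)(LL^\top)^{-1}\delta$. Since $\|L^{-1}\delta\|^2=1/J(\ell)$, we have $u_0^{(\ell)}=1$ and $\|L^\top u^{(\ell)}\|^2=J(\ell)$. The matrix $LL^\top$ is a symmetric circulant, so $u_1^{(\ell)}=u_{-1}^{(\ell)}$.

Define $u_{t_j+s}=u_s^{(\ell_j)}$ for $0\le s\le\ell_j$, and put $v_j=u_1^{(\ell_j)}-1$. Compare (B.2) for $u$ with the sum of (B.2) over the pieces $u^{(\ell_j)}$. The terms with coefficients $h^2$ and $\beta$ agree exactly, so the sign of $\beta$ does not matter. The second differences agree except at the points $t_j$, where $2v_j$ is replaced by $v_{j-1}+v_j$. Therefore, with cyclic indices,
$$\sum_jJ(\ell_j)-\|L^\top u\|^2=\frac\gamma{h^2}\sum_j\{4v_j^2-(v_{j-1}+v_j)^2\}=\frac\gamma{h^2}\sum_j(v_j-v_{j-1})^2\ge0.\qquad∎$$

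For $\gamma>0$, put
$$K=\frac{1+\gamma}{2\sqrt\gamma},\qquad k=\frac{1+\gamma-h}{2\sqrt\gamma},$$
so that $K>1$ and $|k|<K$. Let $A_\ell$ and $a_\ell$ be the values at $K$ and $k$ of the first-kind Chebyshev polynomial of degree $\ell$. Let $B_\ell$ and $b_\ell$ be the corresponding values of the second-kind polynomial of degree $\ell-1$, with $B_0=b_0=0$. For $\ell\ge1$, we have $A_\ell>|a_\ell|$ and $B_\ell\ge|b_\ell|$. Define
$$S_\ell=KB_\ell+kb_\ell,\qquad G_\ell=B_\ell b_\ell+B_{\ell+1}b_{\ell+1}-1.$$
Then $S_\ell>0$ for $\ell\ge1$, and $G_0=0$.

**Lemma 2.** *Let $\gamma>0$ and $\ell\ge1$.*

*(a) $J(\ell)=(K+k)(A_\ell-a_\ell)/\{(K-k)S_\ell\}$.*

*(b) $J(\ell+1)-J(\ell)=(K+k)G_\ell/(S_\ell S_{\ell+1})$.*

*(c) If $\ell\ge2$ and $G_1,\dots,G_{\ell-1}\ge0$, then $J(\ell+1)+J(\ell-1)<2J(\ell)$.*

*Proof.* **Proof of (a).** By (2.3), both sides are rational in $k$. So we may assume that $k=\cos\omega$ with $0<\omega<\pi$. Write $\sqrt\gamma=e^{-g}$, so that $K=\cosh g$, and put $\tau=\tanh g\cot\omega$.

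The sequence $r_s=\sum_t\psi_t\psi_{t+s}$ is even and satisfies $(Lr)_s=0$ for $s\ge1$. Hence
$$r_s=r_0e^{-gs}(\cos\omega s+\tau\sin\omega s)\qquad(s\ge0).$$
By (2.3), $1/J(\ell)=\sum_{m\in\mathbb Z}r_{m\ell}$. Summing the geometric series and using $r_0=1/J(\infty)$ gives
$$\frac{J(\ell)}{J(\infty)}=\frac{\cosh g\ell-\cos\omega\ell}{\sinh g\ell+\tau\sin\omega\ell}.\tag{B.3}$$
The numerator is $A_\ell-a_\ell$, and the denominator is $S_\ell\tanh g>0$. The identity $J(1)=1$ fixes the constant in (a).

**Proof of (b).** We use the standard identities
$$A_{\ell+1}=KB_{\ell+1}-B_\ell,\qquad A_\ell=B_{\ell+1}-KB_\ell,\qquad B_\ell^2+B_{\ell+1}^2-2KB_\ell B_{\ell+1}=1,\tag{B.4}$$
and their counterparts for $a,b,k$. Substitution gives
$$(A_{\ell+1}-a_{\ell+1})S_\ell-(A_\ell-a_\ell)S_{\ell+1}=-K+k+(K-k)(B_\ell b_\ell+B_{\ell+1}b_{\ell+1})=(K-k)G_\ell.$$
Together with (a), this proves (b).

**Proof of (c).** By (b), we must show that $G_{\ell-1}S_{\ell+1}>G_\ell S_{\ell-1}$. Omit the subscript $\ell$ from $A,a,B,b$. We have $B_{\ell\pm1}=KB\pm A$ and $A^2=1+(K^2-1)B^2$, and likewise for $a,b,k$. Hence
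$$\begin{aligned}\tfrac12(G_{\ell-1}S_{\ell+1}-G_\ell S_{\ell-1})&=\{(1+Kk)Bb+Aa-1\}(KA+ka)-(KBa+kbA)(K^2B+k^2b)\\&=(Ab-aB)(KB-kb)-(K-k)(A-a).\end{aligned}\tag{B.5}$$
By (B.4), the quantity $A_jb_j-a_jB_j$ increases by $(K-k)(1+G_j)$ when $j$ increases by one. It vanishes at $j=0$, so the hypothesis gives $Ab-aB\ge(K-k)\ell$. Again by (B.4),
$$KB-kb=(A-a)+(B_{\ell-1}-b_{\ell-1})\ge A-a>0.$$
Thus (B.5) is at least $(K-k)(\ell-1)(A-a)>0$. ∎
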